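\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nc}{\mathrm{N}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\e}{\varepsilon}
\newcommand{\cco}{\overline{\operatorname{co}}\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Exact normal cone formulas for convex and quasi-convex supremum functions in arbitrary Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the normal cone to a sublevel set of the supremum of arbitrarily many lower semicontinuous quasi-convex functions on any Banach space. The formula uses only Fr\'echet subgradients, at nearby points, of the positive parts of the data. Caro, Correa and Hantoute obtained an equality for convex data and, for quasi-convex data, an upper estimate in Asplund spaces. Our formula is an equality, needs no Asplund assumption, and implies their convex formula in Banach spaces. It rests on a smooth variational principle for quasi-convex functions that holds in every Banach space. We also remove their closure condition for feasible sets with nonempty interior in a closed affine subspace of finite codimension, using an optimal number of reductions. Necessary and sufficient optimality conditions follow.
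\end{abstract}

\section{Introduction}

A system of constraints $f_t\leq0$, $t\in T$, enters first-order optimality conditions through the normal cone to its solution set
\[
C:=[f\leq0],\qquad f:=\sup_{t\in T}f_t .
\]
Such conditions become multiplier rules once $\Nc_C(x)$ has been written in terms of the individual functions $f_t:X\to\overline{\R}$. We seek descriptions of this kind for an arbitrary index set $T$ and without Slater-type assumptions.

For one or finitely many lower semicontinuous convex functions on a Banach space, Cabot and Thibault \cite{CaTh} described $\Nc_C(x)$ by limits of multiples of subgradients at nearby points. Hantoute and Svensson \cite{HaSv} treated arbitrary families of such functions, as well as $\e$-normal sets; see also \cite{CHL}. The work closest to ours is that of Caro, Correa and Hantoute \cite{CCH}, which builds on \cite{CaHa}. For convex data on a locally convex space satisfying the closure condition
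\begin{equation}
\cl C=\textstyle\bigcap_{t\in T}[\bar f_t\leq0],\label{cc}
\end{equation}
their main result \cite[Theorem 4]{CCH} states that, for every $\e>0$,
\begin{equation}
\Nc_C(x)=\Big[\cco\Big(\bigcup_{\substack{t\in\mathcal P,\ s>0\\ sf_t(x)\geq-\e}}\partial_\e(sf_t)(x)\ \cup\bigcup_{t\in T\setminus\mathcal P}\Nc^\e_{\dom f_t}(x)\Big)\Big]_\infty ,\label{old1}
\end{equation}
where $\mathcal P:=\{t\in T:\bar f_t\text{ is proper}\}$. For lower semicontinuous quasi-convex data on an Asplund space, they use the calculus of P\'erez-Aros \cite{PA} to obtain the estimate \cite[Theorem 13]{CCH}
\begin{equation}
\Nc_C(x)\subset\bigcap_{\e>0}\cco\{\R_+\partial f_t(y):\|y-x\|\leq\e,\ f_t(y)\leq\e,\ t\in T\},\label{old2}
\end{equation}
where $\partial$ is the Fr\'echet subdifferential. This inclusion can be strict even on the real line.

Our main result, Theorem \ref{main}, extends the equality (\ref{old1}) to quasi-convex data on every Banach space. Under (\ref{cc}) it gives
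\[
\Nc_C(x)=[\cco A_{\e,r}]_\infty\quad\text{for all }\e,r>0,
\]
where $A_{\e,r}$ is an explicit set of multiples of Fr\'echet subgradients taken within distance $r$ of $x$. It also determines the $\e$-normal sets exactly. For convex data, the nonzero elements of $A_{\e,r}$ can be taken among the generators in (\ref{old1}). The same proof shows that (\ref{old2}) holds in every Banach space. In addition, one subgradient per function suffices (Theorem \ref{onesub}), which extends the Cabot--Thibault formula to quasi-convex functions.

The usual calculus is unavailable here, because dense Fr\'echet subdifferentiability of all lower semicontinuous functions characterizes Asplund spaces \cite{Fa}. Accordingly, quasi-convex functions have been studied with Fr\'echet subgradients in Asplund spaces \cite{BKT}, and with Clarke--Rockafellar subgradients in general Banach spaces \cite{DHM}. We show that convexity of the sublevel sets can replace smoothness of the space: a variational principle of Borwein--Preiss type \cite{BP} holds for quasi-convex functions on any Banach space (Theorem \ref{vp}).

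We also improve (\ref{old1}) in its own locally convex setting. Theorem \ref{convex} determines exactly when it is valid. When it fails, the cone is recovered by applying the formula on successively smaller subspaces, provided that $C$ has nonempty interior in a closed affine subspace of finite codimension. In $\R^n$ this covers all convex families.

Section \ref{s2} fixes the notation. Section \ref{s3} deals with convex data and the closure condition. Section \ref{s4} contains the variational principle, the main theorem and the optimality conditions. Section \ref{s5} concludes.

\section{Notation and preliminaries}\label{s2}

Let $X$ be a real Hausdorff locally convex space. Closures in its dual $X^*$ are weak$^*$ closures unless otherwise stated, and $\theta$ is the origin of either space. We put $\R_\infty:=\R\cup\{+\infty\}$ and $(+\infty)+(-\infty):=+\infty$. The indicator and support functions of a set $S$ are $\I_S$ and $\sigma_S$. The recession cone of a closed convex set $K\ni\theta$ is $[K]_\infty=\bigcap_{\lambda>0}\lambda K$. Standard facts of convex analysis can be found in \cite{CHL,Za}.

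For $g:X\to\overline\R$ we write $g^+:=\max\{g,0\}$, $g^-:=\max\{-g,0\}$ and $[g\leq c]:=\{u:g(u)\leq c\}$. The function $g$ is quasi-convex if all the sets $[g\leq c]$ are convex. Its lower semicontinuous (lsc) hull $\bar g$ satisfies
\begin{equation}
[\bar g\leq c]=\textstyle\bigcap_{c'>c}\cl[g\leq c'],\label{hull}
\end{equation}
so $\bar g$ is quasi-convex whenever $g$ is. For $g(x)\in\R$ and $\e\geq0$,
\[
\partial_\e g(x):=\{x^*\in X^*:\ip{x^*}{u-x}\leq g(u)-g(x)+\e\text{ for all }u\in X\}.
\]
For $x\in S$ we set $\Nc_S^\e(x):=\partial_\e\I_S(x)$ and $\Nc_S(x):=\Nc_S^0(x)$.

If $X$ is normed, $B(x,r)$ is the closed ball and $B^*$ is the dual unit ball. We allow $r=+\infty$, with $B(x,+\infty):=X$ and $\e/(+\infty):=0$. The Fr\'echet subdifferential $\partial g(y)$ of $g:X\to\R_\infty$ at $y\in\dom g$ consists of the $y^*\in X^*$ with
\[
g(u)\geq g(y)+\ip{y^*}{u-y}-o(\|u-y\|)\quad\text{as }u\to y .
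\]
It equals $\partial_0g(y)$ if $g$ is convex. If $g$ is quasi-convex, then
\begin{equation}
y^*\in\partial g(y),\ g(u)\leq g(y)\ \Longrightarrow\ \ip{y^*}{u-y}\leq0,\label{qc}
\end{equation}
because $g\leq g(y)$ on the segment $[y,u]$.

Throughout, $T\neq\emptyset$, the functions $f_t:X\to\overline\R$ are quasi-convex, and
\[
C:=\textstyle\bigcap_{t\in T}[f_t\leq0],\qquad D:=\bigcap_{t\in T}[\bar f_t\leq0],\qquad x\in C .
\]
The set $D$ is closed and convex and contains $C$, with $D=C$ if the $f_t$ are lsc. Under (\ref{cc}) we have $\Nc^\e_D(x)=\Nc^\e_C(x)$ for all $\e\geq0$.

The next lemma collects the separation arguments used below.

\begin{lem}\label{sep}
Let $S\subset X$ be closed and convex, $x\in S$, $\e>0$, and let $E\subset X^*$ satisfy $\theta\in\cco E$.

$(i)$ If $x+v\notin S$, then $\sigma_{\Nc^\e_S(x)}(v)>\e$. Conversely, if $\sigma_E(v)>\e$ whenever $x+v\notin S$, then $\Nc_S^\e(x)\subset\cco E$.

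$(ii)$ Let $X$ be normed and $0<r\leq+\infty$. If $\sigma_E(v)>\e$ whenever $x+v\notin S$ and $\|v\|\leq r$, then
\[
\Nc_S(x)\subset\cco E\quad\text{and}\quad\Nc^\e_{S\cap B(x,r)}(x)\subset\cco\big(E\cup(\e/r)B^*\big).
\]

$(iii)$ If $\Nc_S(x)\subset\cco E\subset\Nc^\e_S(x)$, then $[\cco E]_\infty=\Nc_S(x)$.
\end{lem}

\begin{proof}
$(i)$ If $x+v\notin S$, some $w^*$ satisfies $0\leq\sigma_{S-x}(w^*)<\ip{w^*}{v}$. Rescaling $w^*$ gives $\sigma_{S-x}(w^*)\leq\e<\ip{w^*}{v}$. Similarly, if $x^*\notin\cco E$, there is $v\in X$ with $\sigma_E(v)\leq\e<\ip{x^*}{v}$. The hypothesis forces $x+v\in S$, so $x^*\notin\Nc^\e_S(x)$.

$(ii)$ For $x^*\notin\cco E$, take $v$ as above and shorten it so that $\|v\|\leq r$. We still have $\sigma_E(v)\leq\e$ and $\ip{x^*}{v}>0$. Hence $x+v\in S$ and $x^*\notin\Nc_S(x)$. The second inclusion is $(i)$ applied to $S\cap B(x,r)$ and $E\cup(\e/r)B^*$.

$(iii)$ Multiply the inclusions by $\lambda>0$, use $\lambda\Nc^\e_S(x)=\Nc_S^{\lambda\e}(x)$, and intersect over $\lambda$.
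\end{proof}

\section{Normal cone to sublevel sets of convex suprema}\label{s3}

For a convex function $g$ with $g(x)\leq0$, we abbreviate the sets appearing in (\ref{old1}) by
\[
E_\e g(x):=\begin{cases}\bigcup_{s>0,\ sg(x)\geq-\e}\partial_\e(sg)(x)&\text{if }\bar g\text{ is proper},\\[2pt] \Nc^\e_{\dom g}(x)&\text{otherwise.}\end{cases}
\]
We first identify the right-hand side of (\ref{old1}) without assuming (\ref{cc}). This is a slight variant of \cite[Theorem 4]{CCH} (see also \cite{HaSv}), for which we give a direct proof.

\begin{prop}\label{rhs}
If the $f_t$ are convex, then for every $\e>0$
\begin{equation}
\Nc^\e_D(x)\subset\cco\textstyle\bigcup_{t\in T}E_\e f_t(x)\subset\Nc_D^{2\e}(x).\label{sand}
\end{equation}
Consequently, the recession cone of the middle set is $\Nc_D(x)$.
\end{prop}

\begin{proof}
By Lemma \ref{sep}$(i)$ and $(iii)$, it suffices to check three facts for each $E:=E_\e f_t(x)$: that $\theta\in\cl E$, that $E\subset\Nc^{2\e}_{[\bar f_t\leq0]}(x)$, and that $\sigma_E(v)>\e$ whenever $\bar f_t(x+v)>0$.

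If $\bar f_t$ is improper, it takes no finite value, and so $[\bar f_t\leq0]=\cl(\dom f_t)$. Then $E=\Nc^\e_{[\bar f_t\leq0]}(x)$, and Lemma \ref{sep}$(i)$ applies.

If $\bar f_t$ is proper, it is the supremum of the continuous affine minorants $\ip{a^*}{\cdot-x}-\beta$ of $f_t$. Each of them has $\beta\geq-f_t(x)\geq0$. For $s>0$ with $s\beta\leq\e$ we get $sf_t(x)\geq-\e$ and
\[
\ip{sa^*}{\cdot-x}\leq sf_t+\e\leq sf_t-sf_t(x)+\e ,
\]
that is, $sa^*\in E$. Letting $s\downarrow0$ shows that $\theta\in\cl E$. If $\bar f_t(x+v)>0$, choose a minorant with $\ip{a^*}{v}>\beta$, and then $s$ with $s\beta\leq\e<s\ip{a^*}{v}$. This gives $\sigma_E(v)>\e$. Finally, each $w^*\in E$ satisfies $\ip{w^*}{\cdot-x}\leq sf_t+2\e$ for some $s>0$, and this inequality passes to $\bar f_t$.
\end{proof}

The formula thus computes $\Nc_D(x)$, which may be smaller than $\Nc_C(x)$. However, the lineality space of this cone determines an affine subspace containing $C$, on which the formula can be used again. This is an adaptation of the facial reduction of Borwein and Wolkowicz \cite{BW}. A related iteration for two convex sets in $\R^n$ is due to Scott \cite[Corollary 4.10]{Sc}.

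For a closed linear subspace $L$ with $C\subset x+L$, put
\[
f_t^L:=f_t+\I_{x+L},\qquad D(L):=\textstyle\bigcap_{t\in T}[\overline{f_t^L}\leq0],
\]
so that $C\subset D(L)\subset x+L$. We define
\begin{equation}
L_0:=X,\qquad K_k:=\Nc_{D(L_k)}(x),\qquad L_{k+1}:=\big(K_k\cap(-K_k)\big)^\perp\subset X.\label{iter}
\end{equation}
Then $L_{k+1}$ is the closed linear span of $D(L_k)-x$, whence $C-x\subset L_{k+1}\subset L_k$. We use the hypothesis
\begin{quote}
$(\mathrm H_m)$ the subspace $M:=\spn(C-x)$ is closed and has finite codimension $m$, and $C-x$ has nonempty interior in $M$.
\end{quote}
In $\R^n$ it always holds, with $m=n-\dim C$.

\begin{lem}\label{red}
If the $f_t$ are quasi-convex and $(\mathrm H_m)$ holds, then $D(L_m)=\cl C$.
\end{lem}

\begin{proof}
We may take $x=\theta$. The chain $L_0\supset L_1\supset\dots\supset M$ has at most $m$ strict inclusions, and it is constant as soon as two consecutive terms agree. Hence $L:=L_m=L_{m+1}$.

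We claim that every convex set $S$ with $C\subset S\subset L$ and $D(L)\subset\cl S$ has nonempty interior in $L$. The subspace $\spn S$ contains $M$, so it is closed. It therefore contains $D(L)$ and equals $L$. Choose $e_1,\dots,e_j\in S$ whose classes form a basis of $L/M$, and a nonempty set $V\subset C$ that is open in $M$. The set
\[
\Big\{\big(1-\textstyle\sum_i\lambda_i\big)u+\sum_i\lambda_ie_i:\ u\in V,\ \lambda_i>0,\ \sum_i\lambda_i<1\Big\}
\]
lies in $S$ and is open in the topological direct sum $L=M\oplus\spn\{e_1,\dots,e_j\}$. This proves the claim.

By (\ref{hull}), the claim applies to $S=[f_t^L\leq\delta]$ for all $t\in T$ and $\delta>0$. Since $S$ is convex with nonempty interior in $L$,
\[
\inte_LD(L)\subset\inte_L(\cl S)=\inte_LS\subset[f_t\leq\delta].
\]
Thus $\inte_LD(L)\subset C$. The claim also applies to $S=D(L)$, so $D(L)=\cl(\inte_LD(L))\subset\cl C$. The opposite inclusion is clear.
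\end{proof}

\begin{theo}\label{convex}
Let the $f_t:X\to\overline\R$ be convex and $x\in C$. The cones in (\ref{iter}) satisfy $K_0\subset K_1\subset\dots\subset\Nc_C(x)$ and are given by
\[
K_k=\Big[\cco\textstyle\bigcup_{t\in T}E_\e f_t^{L_k}(x)\Big]_\infty\quad\text{for all }\e>0 .
\]

$(i)$ Formula (\ref{old1}), which reads $\Nc_C(x)=K_0$, holds if and only if $D-x\subset\cl(\R_+(C-x))$.

$(ii)$ Under $(\mathrm H_m)$ we have $\Nc_C(x)=K_m$, whether or not (\ref{cc}) holds.

$(iii)$ For each $m\geq1$ there are two convex functions on $\R^{m+1}$ satisfying $(\mathrm H_m)$ for which $\Nc_C(x)\neq K_{m-1}$.
\end{theo}

\begin{proof}
The sets $D(L_k)$ decrease and contain $C$, which gives the inclusions. The expression for $K_k$ is Proposition \ref{rhs} for the family $(f_t^{L_k})$. Assertion $(i)$ follows by taking polars in $\Nc_C(x)=\Nc_D(x)$, and $(ii)$ follows from Lemma \ref{red}.

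For $(iii)$, let $\preceq$ be the lexicographic order and let $f_1,f_2$ be the indicators of the convex cones
\[
\{u\in\R^{m+1}:u\succeq\theta\}\quad\text{and}\quad\{u\in\R^{m+1}:(u_1,\dots,u_m)\preceq\theta\}.
\]
Then $C=\{0\}^m\times\R_+$. Take $x=\theta$. If $k<m$ and $L_k=\{u_1=\dots=u_k=0\}$, the traces of the two cones on $L_k$ have closures $L_k\cap\{u_{k+1}\geq0\}$ and $L_k\cap\{u_{k+1}\leq0\}$. Hence $D(L_k)=L_{k+1}=\{u_1=\dots=u_{k+1}=0\}$. By induction $K_{m-1}=\R^m\times\{0\}$, whereas $\Nc_C(\theta)=\R^m\times\R_-$.
\end{proof}

\begin{rem}\label{codim}
Finite codimension cannot be dropped in $(ii)$. For the indicators of two dense subspaces of $\ell_2$ that meet only at $\theta$, we have $K_k=\{\theta\}$ for all $k$, while $\Nc_C(\theta)=\ell_2$.
\end{rem}

\section{Normal cone to sublevel sets of quasi-convex suprema}\label{s4}

From now on $X$ is an arbitrary Banach space. We first have to produce Fr\'echet subgradients without any smoothness of the norm. The idea is that, on each convex sublevel set, a norm penalty can be replaced by one linear functional. Up to a given error only finitely many levels matter, and a maximum of finitely many linear functionals can be smoothed in any space.

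\begin{lem}\label{step}
Let $h:X\to\R_\infty$ be proper, quasi-convex and bounded below. Let $p:X\to\R$ be convex, continuous and bounded below on $\dom h$, and put $F:=h+p$. Given $a\in\dom h$ and $\eta,\delta>0$, there exist $b\in\dom h$ and a convex $C^1$ function $\varphi:X\to\R_+$ with $\|\varphi'\|\leq\eta$ on $X$ such that
\[
F(b)+\eta\|b-a\|\leq F(a),\qquad(F+\varphi)(b)\leq\inf_X(F+\varphi)+3\delta .
\]
\end{lem}

\begin{proof}
Let $\mu:=\inf_X(F+\eta\|\cdot-a\|)\in\R$. Choose $b$ with
\begin{equation}
F(b)+\eta\|b-a\|\leq\min\{F(a),\mu+\delta\},\label{b}
\end{equation}
taking $b=a$ if $F(a)\leq\mu+\delta$. Fix $\lambda_0<\inf_Xh$, put $\lambda_i:=\lambda_0+i\delta$, and take $n\geq1$ with $\lambda_n+\inf_{\dom h}p\geq\mu$. For $0\leq i\leq n$ the set $S_i:=[h\leq\lambda_i]$ is convex, and
\[
p+\I_{S_i}\geq\mu-\lambda_i-\eta\|\cdot-a\| .
\]
If $S_i\neq\emptyset$, the sandwich theorem places a continuous affine function between the proper convex function on the left and the continuous concave function on the right. Its slope has norm at most $\eta$, and its value at $a$ is at least $\mu-\lambda_i$. So there is $u_i^*\in\eta B^*$ with
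\begin{equation}
p(u)+\ip{u_i^*}{u-a}\geq\mu-\lambda_i\quad\text{for all }u\in S_i.\label{level}
\end{equation}
If $S_i=\emptyset$, as happens for $i=0$, we put $u_i^*:=\theta$.

The function $P:=\max_{0\leq i\leq n}\ip{u_i^*}{\cdot-a}$ satisfies $0\leq P\leq\eta\|\cdot-a\|$. Moreover,
\begin{equation}
F+P\geq\mu-\delta\quad\text{on }X.\label{FP}
\end{equation}
Indeed, let $u\in\dom h$. If $\lambda_{i-1}<h(u)\leq\lambda_i$ for some $1\leq i\leq n$, then (\ref{level}) gives $(F+P)(u)\geq\lambda_{i-1}+\mu-\lambda_i=\mu-\delta$. If $h(u)>\lambda_n$, then $F(u)\geq\mu$ by the choice of $n$.

We now apply the standard exponential smoothing of a maximum:
\[
\varphi(u):=\frac1\kappa\log\sum_{i=0}^n e^{\kappa\ip{u_i^*}{u-a}},\qquad\kappa:=\frac{\log(n+1)}\delta .
\]
This function is convex and $C^1$, its derivatives are convex combinations of the $u_i^*$, and $P\leq\varphi\leq P+\delta$. By (\ref{b}) and (\ref{FP}),
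\[
(F+\varphi)(b)\leq\mu+2\delta\leq\inf_X(F+\varphi)+3\delta.\qedhere
\]
\end{proof}

We iterate the lemma, adding summable perturbations as Borwein and Preiss do in \cite{BP}.

\begin{theo}\label{vp}
Let $h$, $p$ and $F$ be as in Lemma \ref{step}, with $h$ lsc. Suppose that $\gamma,\rho>0$ and $F(x_0)<\inf_XF+\gamma$. Then there exist $y\in X$ and a convex $C^1$ function $\varphi:X\to\R$ such that $F+\varphi$ attains its minimum at $y$ and
\[
\|y-x_0\|<\rho,\qquad\|\varphi'\|\leq\gamma/\rho\ \text{ on }X,\qquad F(y)\leq F(x_0)+\gamma .
\]
\end{theo}

\begin{proof}
Take $\gamma_0\in\,]0,\gamma[$ with $F(x_0)\leq\inf_XF+\gamma_0$, and $\eta_0\in\,]\gamma_0/\rho,\gamma/\rho[$. For $k\geq1$ choose first $\eta_k>0$ and then $\gamma_k>0$ so that
\[
\sum_{k\geq0}\eta_k\leq\gamma/\rho,\qquad\sum_{k\geq0}\gamma_k/\eta_k<\rho .
\]
In particular $\gamma_k\to0$.

We construct points $x_k$ and nonnegative convex $C^1$ functions $\varphi_k$ with $\|\varphi_k'\|\leq\eta_k$ such that $F_k:=F+\sum_{j<k}\varphi_j$ satisfies
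\begin{equation}
F_k(x_k)\leq\inf_XF_k+\gamma_k.\label{ind}
\end{equation}
This holds for $k=0$. Suppose it holds for $k$. The function $p+\sum_{j<k}\varphi_j$ is convex, continuous and bounded below on $\dom h$. So Lemma \ref{step} applies to $F_k$ with $a=x_k$, $\eta=\eta_k$ and $\delta=\gamma_{k+1}/3$. It yields $\varphi_k$ and $x_{k+1}$ satisfying (\ref{ind}) for $k+1$, and
\[
\eta_k\|x_{k+1}-x_k\|\leq F_k(x_k)-F_k(x_{k+1})\leq\gamma_k .
\]
Hence $(x_k)$ converges to some $y$ with $\|y-x_0\|<\rho$.

The functions $\Phi_k:=\sum_{j<k}(\varphi_j-\varphi_j(x_0))$ converge uniformly on bounded sets, and their derivatives converge uniformly on $X$. Their limit $\varphi$ is therefore convex and $C^1$, with $\|\varphi'\|\leq\gamma/\rho$. By (\ref{ind}),
\[
F(x_k)+\Phi_k(x_k)\leq F(u)+\Phi_k(u)+\gamma_k\quad\text{for all }u\in X.
\]
Since $F$ is lsc, we obtain $(F+\varphi)(y)\leq(F+\varphi)(u)$ in the limit. Taking $u=x_0$ gives $F(y)\leq F(x_0)+\gamma$.
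\end{proof}

The next lemma is a quasi-convex substitute for the Br{\o}ndsted--Rockafellar theorem \cite{BR}, including a control of the pairing as in Borwein's version \cite{Bo}.

\begin{lem}\label{br}
Let $g:X\to\R_\infty$ be lsc and quasi-convex, $g(z)\leq0$, and $\delta,\tau,\rho>0$. For every $x^*\in\Nc^\tau_{[g\leq\delta]}(z)$ there exist $y\in X$, $s>0$ and $w^*\in s\,\partial g(y)$ such that
\[
\|y-z\|<\rho,\quad g(y)\leq\delta,\quad\|w^*-x^*\|\leq3\tau/\rho,\quad sg^-(y)+|\ip{w^*}{y-z}|\leq8\tau .
\]
\end{lem}

\begin{proof}
Choose $\kappa>0$ with $\tau e^{\kappa\delta}>\rho\|x^*\|+4\tau$, and put
\[
h:=\tau e^{\kappa g}+\I_{B(z,\rho)},\qquad F:=h-\ip{x^*}{\cdot-z}.
\]
The function $h$ is proper, lsc, quasi-convex and positive, and its domain is bounded. We have $F\geq-\tau$ on $[g\leq\delta]$ and $F>4\tau$ elsewhere. Hence $F(z)\leq\tau<\inf_XF+3\tau$.

Let $y$ and $\varphi$ be given by Theorem \ref{vp} with $x_0=z$ and $\gamma=3\tau$. From $F(y)\leq4\tau$ we get $g(y)\leq\delta$, and then $-4\tau\leq\ip{x^*}{y-z}\leq\tau$. Thus $w^*:=x^*-\varphi'(y)$ satisfies
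\[
\|w^*-x^*\|\leq3\tau/\rho,\qquad|\ip{w^*}{y-z}|\leq7\tau .
\]
By minimality, $h\geq\ell:=h(y)+\ip{x^*}{\cdot-y}-\varphi+\varphi(y)$. The function $\ell$ is $C^1$, with $\ell(y)=h(y)>0$ and $\ell'(y)=w^*$. As $y$ is interior to $B(z,\rho)$, it follows that $g\geq\kappa^{-1}\log(\ell/\tau)$ near $y$, with equality at $y$. Therefore $w^*\in s\,\partial g(y)$ for $s:=\kappa h(y)$. Finally, $sg^-(y)=\tau qe^{-q}\leq\tau$, where $q:=\kappa g^-(y)$.
\end{proof}

Applied to $g-g(z)$ with $x^*=\theta$, the lemma shows that every proper lsc quasi-convex function on a Banach space is Fr\'echet subdifferentiable on a dense subset of its domain.

We can now introduce the generators of our formula. For $g:X\to\R_\infty$, $\e>0$ and $0<r\leq+\infty$, let $A_{\e,r}g(x)$ consist of $\theta$ and of all $w^*\in s\,\partial g(y)$, $s>0$, such that
\begin{equation}
\|y-x\|\leq r,\qquad g(y)\leq r,\qquad sg^-(y)+|\ip{w^*}{y-x}|\leq\e.\label{gen}
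\end{equation}
The last inequality is an approximate complementarity condition. Its first term vanishes when $g\geq0$.

\begin{lem}\label{exit}
Let $g:X\to\R_\infty$ be lsc and quasi-convex, with $g(x)\leq0<g(x+v)$ and $\|v\|\leq r$. Then $\ip{w^*}{v}>\e$ for some $w^*\in A_{\e,r}g(x)$. If the restriction of $g$ to $[x,x+v]$ is continuous, the point $y$ in (\ref{gen}) can be chosen with $g(y)>0$.
\end{lem}

\begin{proof}
Take $c:=0$ for the first assertion, and $0<c<\min\{r,g(x+v)\}$ for the second. Let $\alpha$ be the largest number in $[0,1]$ with $g(x+\alpha v)\leq c$, and put $z:=x+\alpha v$. Then $\alpha<1$ and $\|z-x\|<r$.

For $0<\tau<1-\alpha$, choose $\delta>0$ with $c+\delta<\min\{r,g(z+\tau v)\}$. Separating $z+\tau v$ from the closed convex set $[g\leq c+\delta]$, we find $x_\tau^*$ with
\[
\ip{x_\tau^*}{u-z}<\tau\ip{x_\tau^*}{v}\quad\text{for all }u\in[g\leq c+\delta].
\]
The choice $u=z$ shows that $\ip{x^*_\tau}{v}>0$, so we may assume $\ip{x_\tau^*}{v}=1$. Then $x_\tau^*\in\Nc^\tau_{[g-c\leq\delta]}(z)$.

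Lemma \ref{br}, applied to $g-c$ with $\rho=\sqrt\tau$, gives $y_\tau$, $s_\tau>0$ and $w_\tau^*\in s_\tau\partial g(y_\tau)$ with $g(y_\tau)\leq r$. Since $g^-\leq(g-c)^-$, its estimates show that, as $\tau\downarrow0$,
\[
y_\tau\to z,\qquad s_\tau g^-(y_\tau)\to0,\qquad\ip{w_\tau^*}{v}\to1,
\]
\[
\ip{w_\tau^*}{y_\tau-x}=\ip{w_\tau^*}{y_\tau-z}+\alpha\ip{w_\tau^*}{v}\to\alpha .
\]
Fix $\beta\in\,]\alpha,1[$. For small $\tau$ we have $\|y_\tau-x\|\leq r$ and
\[
s_\tau g^-(y_\tau)+|\ip{w_\tau^*}{y_\tau-x}|<\beta<\ip{w_\tau^*}{v}.
\]
So $w^*:=(\e/\beta)w_\tau^*$ is as required. Under the continuity assumption $g(z)=c>0$, and lower semicontinuity gives $g(y_\tau)>0$ for small $\tau$.
\end{proof}

The following theorem is the main result of the paper.

\begin{theo}\label{main}
Let $X$ be a Banach space, let $f_t:X\to\overline\R$, $t\in T$, be quasi-convex, and let $x\in C$. Put $g_t:=(\bar f_t)^+$; whenever $\bar f_t$ is proper and convex, one may take $g_t:=\bar f_t$ instead. Let $A_{\e,r}:=\bigcup_{t\in T}A_{\e,r}g_t(x)$. Then, for all $\e>0$ and $0<r\leq+\infty$,
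\begin{equation}
\Nc^\e_{D\cap B(x,r)}(x)=\cco\big(A_{\e,r}\cup(\e/r)B^*\big)\label{m1}
\end{equation}
and
\begin{equation}
\Nc_D(x)=[\cco A_{\e,r}]_\infty=\bigcap_{\delta>0}\cco A_{\delta,\delta}.\label{m2}
\end{equation}
If (\ref{cc}) holds, in particular if the $f_t$ are lsc, the cone in (\ref{m2}) is $\Nc_{[f\leq0]}(x)$.
\end{theo}

\begin{proof}
Each $g_t:X\to\R_\infty$ is lsc and quasi-convex, and $D=\bigcap_t[g_t\leq0]$.

Let $w^*\in s\,\partial g_t(y)$ satisfy (\ref{gen}), and let $u\in D$. If $g_t=(\bar f_t)^+$, then $g_t(u)=0\leq g_t(y)$, and (\ref{qc}) gives $\ip{w^*}{u-y}\leq0$. If $g_t$ is convex, then $\ip{w^*}{u-y}\leq s(g_t(u)-g_t(y))\leq sg_t^-(y)$. In both cases
\[
\ip{w^*}{u-x}\leq sg_t^-(y)+\ip{w^*}{y-x}\leq\e .
\]
Thus $\cco A_{\e,r}\subset\Nc^\e_D(x)$. Since $(\e/r)B^*\subset\Nc^\e_{B(x,r)}(x)$, the inclusion ``$\supset$'' in (\ref{m1}) follows.

Conversely, let $\|v\|\leq r$ and $x+v\notin D$. Then $g_t(x+v)>0$ for some $t$, and Lemma \ref{exit} yields $\sigma_{A_{\e,r}}(v)>\e$. Lemma \ref{sep}$(ii)$ now gives ``$\subset$'' in (\ref{m1}), as well as the first inclusion in
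\begin{equation}
\Nc_D(x)\subset\cco A_{\e,r}\subset\Nc_D^\e(x).\label{m3}
\end{equation}
The first equality in (\ref{m2}) follows from Lemma \ref{sep}$(iii)$. For the second, take $\e=r=\delta$ in (\ref{m3}) and intersect over $\delta>0$.
\end{proof}

\begin{rem}
$(i)$ In Banach spaces, Theorem \ref{main} implies (\ref{old1}) and needs fewer generators. Let the $f_t$ be convex. For $t\in\mathcal P$ take $g_t=\bar f_t$. Then (\ref{gen}) gives $\ip{w^*}{\cdot-x}\leq sf_t+\e$, so $w^*\in E_\e f_t(x)$, as in the proof of Proposition \ref{rhs}. For $t\notin\mathcal P$ we have $g_t=\I_{\cl(\dom f_t)}$, and (\ref{gen}) gives $w^*\in\Nc^\e_{\dom f_t}(x)$. Thus $\cco A_{\e,r}\subset\cco\bigcup_tE_\e f_t(x)$. Now (\ref{old1}) follows from (\ref{m3}) and the elementary second inclusion in (\ref{sand}).

$(ii)$ For $r=+\infty$, (\ref{m1}) reads $\Nc^\e_D(x)=\cco A_{\e,+\infty}$.

$(iii)$ Applied to the family $(f_t^{L_k})$, formula (\ref{m2}) computes the cone $K_k$ in (\ref{iter}). By Lemma \ref{red}, the equality $\Nc_C(x)=K_m$ under $(\mathrm H_m)$ remains true for quasi-convex data. In $\R^n$ this covers every quasi-convex family, with no semicontinuity or closure condition.
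\end{rem}

The next statement uses the subdifferentials of the $f_t$ themselves.

\begin{cor}\label{data}
Let $X$ be a Banach space, let the $f_t:X\to\R_\infty$ be lsc and quasi-convex, and let $x\in C$.

$(i)$ We have $\Nc_C(x)\subset\cco\bigcup_tA_{\e,\e}f_t(x)$ for every $\e>0$. In particular, (\ref{old2}) holds without the Asplund assumption.

$(ii)$ If the restriction of each $f_t$ to every segment is continuous, then $\Nc_C(x)=\bigcap_{\e>0}\cco G_\e$, where
\[
G_\e:=\{\theta\}\cup\{w^*\in\R_+\partial f_t(y):t\in T,\ \|y-x\|\leq\e,\ 0<f_t(y)\leq\e,\ \ip{w^*}{y-x}\leq\e\}.
\]
\end{cor}

\begin{proof}
The inclusion in $(i)$ follows from Lemma \ref{exit} with $g=f_t$ and Lemma \ref{sep}$(ii)$. The set in braces in (\ref{old2}) contains $\theta$, by Lemma \ref{br} with $x^*=\theta$. Hence it contains each $A_{\e,\e}f_t(x)$, and (\ref{old2}) follows.

For $(ii)$, the second part of Lemma \ref{exit} and Lemma \ref{sep}$(ii)$ give $\Nc_C(x)\subset\cco G_\e$, while (\ref{qc}) gives $G_\e\subset\Nc^\e_C(x)$.
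\end{proof}

The convex hull in (\ref{m2}) may combine many subgradients of the same function. We now show that one per function is enough.

\begin{theo}\label{onesub}
In the setting of Theorem \ref{main}, let $\Sigma_\e$ be the set of convex combinations $\sum_{t\in J}\lambda_tw_t^*$ with $J\subset T$ finite and $w_t^*\in A_{\e,\e}g_t(x)$. Then
\[
\Nc_D(x)=\bigcap_{\e>0}\cl\Sigma_\e .
\]
If $X$ is reflexive, the closure can be taken in the norm topology.
\end{theo}

\begin{proof}
The inclusion ``$\supset$'' follows from (\ref{m2}). For the converse, fix $\e>0$ and $0<\tau\leq\e/8$. The sets
\[
R_t:=\textstyle\bigcup_{0<\delta\leq\e}\Nc^\tau_{[g_t\leq\delta]}(x),\qquad t\in T,
\]
are nested unions of convex sets, hence convex, and they contain $\theta$. If $x+v\notin D$, then $g_t(x+v)>\delta$ for some $t$ and some $\delta\in\,]0,\e]$. So $\sigma_{R_t}(v)>\tau$ by Lemma \ref{sep}$(i)$, and the converse part of that statement gives
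\begin{equation}
\Nc_D(x)\subset\cl\big(\co\textstyle\bigcup_tR_t\big).\label{R}
\end{equation}
By Lemma \ref{br} with $z=x$ and $\rho=\e$, we have $R_t\subset A_{\e,\e}g_t(x)+(3\tau/\e)B^*$. Since each $R_t$ is convex,
\[
\co\textstyle\bigcup_tR_t\subset\Sigma_\e+(3\tau/\e)B^* .
\]
Every neighborhood of $\theta$ contains $(3\tau/\e)B^*$ for small $\tau$, so $\Nc_D(x)\subset\cl\Sigma_\e$. If $X$ is reflexive, the closure in (\ref{R}) is a norm closure by Mazur's theorem, and the last step applies in the norm topology.
\end{proof}

For a single lsc quasi-convex function $f$ on a reflexive space, Theorem \ref{onesub} and (\ref{qc}) give
\[
\Nc_{[f\leq0]}(x)=\limsup_{y\to x}\R_+\partial f^+(y),
\]
where the right-hand side is the set of norm limits of sequences $w_n^*\in\R_+\partial f^+(y_n)$ with $y_n\to x$. This is the quasi-convex counterpart of the formula of \cite{CaTh}.

\begin{rem}\label{sharp}
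The following examples, all with $x=\theta$, show the role of the hypotheses.

$(i)$ \emph{Positive parts are needed for equality.} For $f(u):=\min\{u,0\}$ on $\R$ we have $\Nc_C(0)=\{0\}$. Both $A_{\e,\e}f(0)$ and the right-hand side of (\ref{old2}) equal $\R_+$.

$(ii)$ \emph{Convexity of $C$ cannot replace quasi-convexity.} On $\ell_1$, let $f(u):=(u_1^+)^2e^{-\|u\|}$. Then $C=\{u_1\leq0\}$, and $f$ has Fr\'echet derivative $\theta$ at each point of $C$. Suppose that $f$ has a Fr\'echet subgradient at some $y$ with $y_1>0$. Then so does $u\mapsto-\|u\|=\log f(u)-2\log u_1$, and the norm, being convex, is Fr\'echet differentiable at $y$. But the norm of $\ell_1$ is nowhere Fr\'echet differentiable \cite{Ph}. Hence $A_{\e,r}=\{\theta\}$, although $\Nc_C(\theta)\neq\{\theta\}$.

$(iii)$ \emph{Completeness is needed.} We use convex functions without subgradients, a phenomenon that goes back to \cite{BR}. On the finitely supported sequences with the $\ell_2$-norm, let
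\[
f_\pm(u):=\sum_n(n^2u_n^2\pm2u_n)=\sum_n(nu_n\pm1/n)^2-\pi^2/6 .
\]
These functions are convex and lsc. Adding them shows that $C=\{\theta\}$, so $\Nc_C(\theta)=\ell_2$. A subgradient of $f_\pm$ at $y$ would have coordinates $2n^2y_n\pm2$, which are not square summable. So $A_{\e,r}=\{\theta\}$ for $g_\pm=f_\pm$.

$(iv)$ \emph{The norm closure can fail without reflexivity.} For $f(u):=\sum_n2^{-n}|u_n|$ on $\ell_1$, all subgradients lie in $c_0$, whereas $\Nc_C(\theta)=\ell_\infty$.
\end{rem}

We finish with the problem
\[
(\mathtt P)\qquad\inf_{f_t(u)\leq0,\ t\in T}f_0(u),
\]
where the $f_t$ are lsc and quasi-convex, and $f_0$ is proper, lsc and convex. A necessary condition in Asplund spaces is given in \cite[Theorem 14]{CCH}, under the qualification in $(ii)$ below. The following conditions are necessary and sufficient in every Banach space, and the first one needs no qualification.

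\begin{theo}\label{opt}
Let $x\in C\cap\dom f_0$, and let $A_{\e,r}$ be as in Theorem \ref{main}.

$(i)$ The point $x$ solves $(\mathtt P)$ if and only if
\[
\theta\in\cl\big(\partial_\e f_0(x)+\co A_{\e,\e}\big)\quad\text{for all }\e>0 .
\]

$(ii)$ If $f_0$ is finite and continuous at a point of $C$, or if $\dom f_0\cap\inte C\neq\emptyset$, then $x$ solves $(\mathtt P)$ if and only if
\[
\theta\in\partial f_0(x)+\bigcap_{\e>0}\cco A_{\e,\e}.
\]
\end{theo}

\begin{proof}
Here $C=D$, and $x$ is optimal if and only if $\theta\in\partial(f_0+\I_C)(x)$. Assertion $(ii)$ follows from the Moreau--Rockafellar sum rule and (\ref{m2}).

If the condition in $(i)$ holds, then (\ref{m3}) gives $0\leq f_0(u)-f_0(x)+2\e$ for all $u\in C$ and $\e>0$. So $x$ is optimal. For the converse we use the Hiriart-Urruty--Phelps formula \cite{HP}: for proper lsc convex functions $p,q$ finite at $x$,
\[
\partial(p+q)(x)=\textstyle\bigcap_{\tau>0}\cl(\partial_\tau p(x)+\partial_\tau q(x)).
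\]
If $x$ is optimal and $0<\tau\leq\e$, this formula and (\ref{m1}), with parameters $\tau$ and $r=\e$, yield
\[
\theta\in\cl\big(\partial_\tau f_0(x)+\Nc_C^\tau(x)\big)\subset\cl\big(\partial_\e f_0(x)+\co A_{\e,\e}+(\tau/\e)B^*\big).
\]
It remains to let $\tau\downarrow0$.
\end{proof}

\section{Conclusion}\label{s5}

In every Banach space, the normal cone and the $\e$-normal sets to the solution set of an lsc quasi-convex system are determined exactly by Fr\'echet subgradients of the positive parts of the individual constraints. This extends the convex formula of \cite{CCH} in that setting and removes the Asplund hypothesis from its quasi-convex estimate. Completeness and quasi-convexity are both needed, by Remark \ref{sharp}.

For data that are not lsc, the closure condition can be dropped under $(\mathrm H_m)$, at the cost of at most $m$ reductions, and this number is optimal. In infinite codimension the reductions may stall, as in Remark \ref{codim}, and we do not obtain an unconditional formula there.

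\end{document}
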